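\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Nearly Linear Scaling for the Electron Density of Tight-Binding Metals\\
with Bounded Conductivity and Density of States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the cost of computing the electron density in terms of the conductivity. Consider a finite range tight-binding Hamiltonian on $N$ sites in dimension at most three, with deterministic or independent random on-site energies. Suppose that its mean density of states and Kubo conductivity at the chemical potential are bounded. Then, with high probability, the density can be computed to accuracy $\eps$ in $N\,\mathrm{polylog}(N\beta\Delta/\eps)$ exact arithmetic operations, where $\beta$ is the inverse temperature and $\Delta$ bounds the spectrum. No gap or localization is assumed. The count uses Strassen's multiplication; with ordinary multiplication the factor $N$ becomes $N^{1+\delta}$ for any $\delta>0$. We verify the hypothesis for every real Hamiltonian perturbed by on-site Cauchy disorder of any fixed strength. For bounded disorder the result is conditional on finite conductivity.
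\end{abstract}

\maketitle

\section{Introduction}

The electron density, the band energy and the forces of a tight-binding model are determined by the entries of the Fermi operator on and near the diagonal. For an insulator these entries can be computed at a cost proportional to the number $N$ of sites, because the Fermi operator decays exponentially. For a metal the decay length diverges as the temperature is lowered. Methods based on truncation are then linear in $N$ only with a prefactor that is a power of the inverse temperature $\beta$ \cite{Goedecker,Benzi,Etter}.

Lin, Lu, Car and E \cite{LLCE} grouped the Matsubara poles dyadically and showed that the number of matrix multiplications need only be essentially logarithmic in $\beta$. They hoped that this would lead to a linear scaling algorithm for metals, and they left open how the matrices should be represented and what the true operation count is. The pole expansion was later refined \cite{LLYE,Moussa} and combined with selected inversion \cite{LLYCE,PEXSI}, which rests on nested dissection \cite{George}. This keeps the logarithmic dependence on $\beta$, but costs $N^{3/2}$ in two dimensions and $N^2$ in three. If $n\times n$ matrices are multiplied in $n^\alpha$ operations, the latter becomes $N^{2\alpha/3}$. The recently announced exponent $9/4$ \cite{omega} gives $N^{3/2}$, and no value of $\alpha$ gives less than $N^{4/3}$. Stochastic methods \cite{stochastic} are linear in $N$, but their cost is a power of the inverse accuracy. See \cite{MB} for a comparison, and \cite{Sacksteder} for a study of truncation in disordered systems.

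Another approach is to compress off-diagonal blocks, as has been proposed for selected inversion \cite{Xia} and for gapless systems \cite{Wang}. The difficulty is to bound the ranks. They are small for coercive elliptic operators \cite{BH}. A metal at the Fermi level is instead like a Helmholtz equation at high frequency, and for free waves the block between two nearby cubes of side $b$ has rank of order $b^{d-1}$ \cite{EZ}. This is the size of a separator, so compression gains nothing.

The purpose of this paper is to show that a finite conductivity removes this obstacle. We consider finite range Hamiltonians in dimension $d\le3$, with bounded hopping and with deterministic or independent random on-site energies. We assume that the mean density of states and the mean Kubo conductivity at the chemical potential are at most $\sigma$, in the sense of Eq.~\eqref{eq:ohm} below. We then compute the density to accuracy $\eps$, with high probability, in
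\[
C\sigma^3\,N\,\ln^C(N\beta\Delta/\eps)
\]
exact arithmetic operations, where $\Delta$ bounds the spectrum (Theorem~\ref{thm:main}). This uses Strassen's multiplication. With ordinary multiplication, $N$ is replaced by $N^{1+\delta}$. We prove the assumption for every real Hamiltonian to which arbitrarily weak on-site Cauchy disorder is added. For these systems the result is unconditional, and it extends to zero temperature (Theorem~\ref{thm:cauchy}). To our knowledge, no bound that is nearly linear in $N$ and polylogarithmic in both $\beta$ and $1/\eps$ was known for a three dimensional disordered model outside the gapped and localized regimes.

The physical picture is due to Dorokhov and Imry \cite{channels}. Of the $b^{d-1}$ channels that enter a diffusive cube, only about $b^{d-2}$, its conductance, are open. In three dimensions, cubic linear algebra on the open channels therefore costs no more than the volume of the cube. We make this rigorous in two steps. First we prove that a second moment bound on transport controls the off-diagonal ranks of the Green's function at exponentially small tolerances. Then we give a selected inversion algorithm whose cost depends only on those ranks.

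The paper is organized as follows. Section~\ref{sec:rank} contains the pole expansion and the rank estimate. Section~\ref{sec:alg} presents the algorithm and analyzes its error and cost. Three classes of examples are treated in Section~\ref{sec:ex}, and Section~\ref{sec:concl} discusses the limitations. Two auxiliary results are proved in the appendices.

\section{Low rank representation for the Fermi operator}\label{sec:rank}

The sites form the torus $(\ZZ/L\ZZ)^d$, with $d\le3$, $L=2^J$ and $N=L^d$. Distances are taken in the maximum norm. The Hamiltonian $H$ is Hermitian, and
\begin{equation}\label{eq:range}
|H_{xy}|\le1\quad(x\ne y),\qquad H_{xy}=0\quad(|x-y|>r).
\end{equation}
The diagonal is arbitrary. We take $r=2^{j_0}$ and $L\ge4r$. Open boundaries and several orbitals per atom are covered by setting hoppings to zero and by enlarging $r$. The chemical potential is fixed in advance and absorbed into $H$, so that
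\[
\rho=\frac{2}{1+e^{\beta H}} .
\]
We are given $\beta\ge1$, a bound $\Delta\ge1$ for $\|H\|$, and an accuracy $0<\eps\le1/2$. We write $\Lambda=\ln(N\beta\Delta/\eps)$. Constants $C$ depend only on $r$ unless we indicate otherwise. For a set $S$ of sites, $1_S$ is the projection onto $S$, and $A_{SS'}$ is a block of the matrix $A$. The Hilbert--Schmidt norm is $\|\cdot\|_2$.

\subsection{Poles on the imaginary axis}

Let $X(\eta)=(\eta+iH)^{-1}$ for $\eta>0$, and let $\Im X=(X-X^*)/2i$. The Matsubara expansion reads
\[
\rho=1+\frac4\beta\sum_{l\ge1}\Im X(\omega_l),\qquad \omega_l=(2l-1)\pi/\beta .
\]
We use the dyadic groups $2^{n-1}\le l<2^n$ of \cite{LLCE}, and replace each group by a few simple poles, as in \cite{LLYE}. The frequencies of the $n$-th group lie in $[a,2a]$, where $a=(2^n-1)\pi/\beta$. Interpolate $\omega\mapsto(\omega+ix)^{-1}$ by a polynomial at the nodes $\eta_k=a(1+k/p)$, $1\le k\le p$. For real $x$ and $\omega\in[a,2a]$ the error is
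\[
\Bigl|\frac1{\omega+ix}\prod_{k=1}^p\frac{\eta_k-\omega}{\eta_k+ix}\Bigr|
\le\frac1a\binom{2p}{p}^{-1}\le\frac{2^{-p}}a ,
\]
because $\prod_k|k-u|\le p!$ for $0\le u\le p$. Each group therefore contributes an error of at most $(4/\pi)2^{-p}$ to $\rho$. Since $\|\Im X(\omega)\|\le\Delta/\omega^2$, the groups with $n>n_0$ contribute at most $\beta\Delta2^{-n_0}$ in total. Taking $n_0=\lceil\log_2(3\beta\Delta/\eps)\rceil$ and $p=\lceil\log_2(4n_0/\eps)\rceil$, we obtain
\begin{equation}\label{eq:poles}
\Bigl\|\rho-1-\sum_{\eta}c_\eta\Im X(\eta)\Bigr\|\le\frac{2\eps}3 .
\end{equation}
The sum has $n_0p\le C\Lambda^2$ nodes, all in $[1/\beta,40\Delta/\eps]$. The Lagrange polynomials are bounded by $4^p$ on $[a,2a]$, so $\sum|c_\eta|\le e^{C\Lambda}$. Each weight is the sum of a polynomial over an arithmetic progression, and the formulas for power sums give all weights in $C\Lambda^C$ operations.

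It remains to compute the entries of each $X(\eta)$ with $|x-y|\le r$ to accuracy
\[
\eps'=\frac{\eps}{3+3\sum|c_\eta|}\ge e^{-C\Lambda}.
\]

\subsection{Conductance and numerical rank}

Let $K_\eta=\eta X(\eta)$. This is a normal contraction with $K_\eta^*K_\eta=\Re K_\eta$. A \emph{cutoff of width $\ell$} is a finitely supported function $\phi$ on the sites, with values in $[0,1]$, such that $|\phi_x-\phi_y|\le|x-y|/\ell$. We regard it as a diagonal matrix.

We call a possibly random $H$ \emph{ohmic with constant} $\sigma\ge1$ if
\begin{equation}\label{eq:ohm}
\EE\,\Re(K_\eta)_{xx}\le\sigma\eta,\qquad
\EE\,\|[K_\eta,\phi]\|_2^2\le\sigma\,\frac{|\supp\phi|}{\ell^2}
\end{equation}
for all $L^{-2}\le\eta\le1$, all sites $x$, and all cutoffs $\phi$ of any width $\ell$. The first inequality bounds the density of states at the Fermi level. The second says that a cube of side $b$ has conductance at most of order $\sigma b^{d-2}$. It holds whenever
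\begin{equation}\label{eq:kubo}
\eta^2\sum_y|x-y|^2\,\EE\,\bigl|(H\pm i\eta)^{-1}_{xy}\bigr|^2\le\sigma/2
\end{equation}
for all $x$ and both signs. Up to a constant, the left side of \eqref{eq:kubo} is the usual regularized Kubo conductivity \cite{AG}.

Let $\rk(A,\tau)$ be the least rank of an operator within distance $\tau$ of $A$ in norm. If $A$ has finite rank, this is the number of its singular values larger than $\tau$. We will use
\begin{gather*}
\rk(A+A',\tau+\tau')\le\rk(A,\tau)+\rk(A',\tau'),\\
\rk(A'AA'',\|A'\|\|A''\|\tau)\le\rk(A,\tau)\le\|A\|_2^2/\tau^2 .
\end{gather*}
The last inequality alone is useless at the tolerances we need, which are far smaller than $1/N$. To replace $\tau^{-2}$ by a power of $\ln(1/\tau)$, we run the argument of Combes and Thomas \cite{CT} modulo operators of low rank, and lower $\eta$ in a bounded number of large steps.

The rest of this section is deterministic. It holds for any bounded $H$ satisfying \eqref{eq:range}, on the torus or on $\ZZ^d$. Fix a cutoff $\phi$, and for complex $w$ put
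\[
K_\eta(w)=e^{w\phi}K_\eta e^{-w\phi},\qquad D_\eta(w)=K_\eta(w)-K_\eta .
\]
The operator $D_\eta(w)$ has finite rank, because $\phi$ has finite support.

\begin{lemma}\label{lem:interp}
For $t\ge1$ and $M\ge1$,
\[
\rk\bigl(D_\eta(t/2),\tfrac1{2M}\bigr)\le t\,\rk(K_\eta(t),3)+120M^4t^2\|[K_\eta,\phi]\|_2^2 .
\]
\end{lemma}

\begin{proof}
Write $n=\rk(K_\eta(t),3)$ and $h=\|[K_\eta,\phi]\|_2^2$. Let $k=\lfloor tn+120M^4t^2h\rfloor+1$. The function $D_\eta(w)/w$ is entire, and it is bounded on the strip $0\le\Re w\le t$. Let $u(w)$ be the geometric mean of its $k$ largest singular values. Then $u^k$ is the norm of its $k$-th exterior power, so $u$ obeys the three lines inequality.

For imaginary $w$ we have $|D_\eta(w)_{xy}|\le|w|\,|\phi_x-\phi_y|\,|(K_\eta)_{xy}|$. The inequality of arithmetic and geometric means gives $u(w)\le(h/k)^{1/2}$.

For $\Re w=t$, the operator $K_\eta(w)$ is unitarily equivalent to $K_\eta(t)$. Hence at most $n$ singular values of $D_\eta(w)$ exceed $4$, and none exceeds $e^t+1\le4e^t$. Since $k>tn$, we get $u(w)\le4e^{tn/k}/t\le4e/t$.

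The $k$-th singular value of $D_\eta(t/2)$ is therefore at most
\[
\frac t2\,u(t/2)\le\frac t2\Bigl(\frac hk\Bigr)^{1/4}\Bigl(\frac{4e}t\Bigr)^{1/2}
=\frac12\Bigl(\frac{16e^2t^2h}{k}\Bigr)^{1/4}\le\frac1{2M}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cool}
For real $t$ and $M>1$, we have $\rk(K_{\eta/M}(t),3)\le\rk\bigl(D_\eta(t),\frac1{2M}\bigr)$.
\end{lemma}

\begin{proof}
A direct computation gives $K_{\eta/M}=f(K_\eta)$, where
\begin{equation}\label{eq:mobius}
f(z)=\frac z{M-(M-1)z}=\frac1{M-1}\Bigl(\frac M{M-(M-1)z}-1\Bigr).
\end{equation}
By similarity, $K_{\eta/M}(t)=f(K_\eta(t))$. Write $D_\eta(t)=A_0+A_1$, with $\|A_0\|\le1/(2M)$ and $A_1$ of least rank. Since $(M-1)\|K_\eta+A_0\|\le M-\frac12$, the operator $M-(M-1)(K_\eta+A_0)$ has an inverse of norm at most $2$. Thus $\|f(K_\eta+A_0)\|\le3$. By the second form of $f$ and the resolvent identity, the rank of $f(K_\eta(t))-f(K_\eta+A_0)$ is at most that of $A_1$.
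\end{proof}

Each use of the two lemmas halves the exponent $t$ and divides $\eta$ by a factor $M$ that we are free to choose. This leads to the following estimate.

\begin{theorem}\label{thm:rank}
There is a constant $C_0>r$ with the following property. Let $s\ge1$ be an integer, let $t\ge1$, and let $\phi$ be a cutoff of width $\ell\ge C_02^st$. Put $I=\{\phi=1\}$ and $O=\{\phi=0\}$. For every $\eta>0$ there are $\eta_0,\dots,\eta_s\in[\ell^{-2},1]$, depending only on $\eta$, $\ell$ and $s$, such that
\[
\rk\bigl(1_IK_\eta1_O,\,3e^{-t}\bigr)\le C_s\,t^{s+2}\,\ell^{8/s}\,g,\qquad
g=\sum_{i=0}^s\|[K_{\eta_i},\phi]\|_2^2+\sum_{x\notin O}\Re(K_{\ell^{-2}})_{xx}.
\]
\end{theorem}

\begin{proof}
Let $t_i=2^{s+1-i}t$. For $0\le v\le t_0$ and large $C_0$, the Schur test gives
\[
\|e^{v\phi}He^{-v\phi}-H\|\le(2r+1)^d(e^{vr/\ell}-1)\le\tfrac12 .
\]
Hence $\|K_\eta(v)\|\le2$ when $\eta\ge1$. We also have, for every $\eta$,
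\begin{equation}\label{eq:weight}
1_IK_\eta1_O=e^{-v}\,1_IK_\eta(v)1_O .
\end{equation}
So for $\eta\ge1$ the rank in question is zero, and any choice of the $\eta_i$ will do.

For $\eta<1$, put $M=\max(\eta,\ell^{-2})^{-1/s}$ and $\eta_i=M^{-i}$, so that $M^4\le\ell^{8/s}$. Let $q_i=\rk(K_{\eta_i}(t_i),3)$. Then $q_0=0$, and Lemmas~\ref{lem:interp} and \ref{lem:cool} give $q_{i+1}\le t_iq_i+120M^4t_i^2g$. Therefore
\[
q_s\le120\,s\,t_0^{s+1}\ell^{8/s}g .
\]
If $\eta\ge\ell^{-2}$, then $\eta_s=\eta$, and \eqref{eq:weight} with $v=t_s=2t$ finishes the proof.

Now let $\eta<\ell^{-2}=\eta_s$, and write $K=K_{\eta_s}$. Lemma~\ref{lem:interp} with $M=2$ gives $\rk(D_{\eta_s}(t),\frac14)\le2tq_s+7680t^2g$. Moreover $\|K(1-1_O)\|_2^2\le g$, so $\rk(K(1-1_O),\frac14)\le16g$. It follows that
\[
K(t)=K1_O+A_0+A_1,\qquad\|A_0\|\le\tfrac12,\qquad
\operatorname{rank}A_1\le C_st^{s+2}\ell^{8/s}g .
\]
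Let $\lambda=\eta/\eta_s\in(0,1)$. Equation \eqref{eq:mobius} with $M=1/\lambda$ says that $K_\eta=K(\lambda+(1-\lambda)K_\eta)$. Put $Y=K_\eta(t)1_O$ and $Z=\lambda1_O+(1-\lambda)Y$. Then $Y=K(t)Z$. Also $\|1_OZ\|\le1$, because $1_OY=1_OK_\eta1_O$. Substituting the decomposition of $K(t)$ and solving for $Y$, we find
\[
Y=\bigl(1-(1-\lambda)A_0\bigr)^{-1}\bigl(K1_OZ+\lambda A_01_O+A_1Z\bigr).
\]
The first two terms together contribute an operator of norm at most $2\cdot\frac32=3$. Hence $\rk(Y,3)\le\operatorname{rank}A_1$, and \eqref{eq:weight} with $v=t$ gives the result.
\end{proof}

In summary, the numerical rank is at most the conductance $g$, up to a small power of the length and a power of the logarithm of the tolerance. The bound is uniform in $\eta$, so it covers every pole in \eqref{eq:poles}.

\section{Algorithm and error analysis}\label{sec:alg}

We count exact arithmetic operations, comparisons and square roots. Dense $n\times n$ products, inverses and Cholesky factors cost $Cn^\alpha$, where $\alpha=3$ for the ordinary methods and $\alpha=\log_27$ for Strassen's \cite{Strassen}.

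Fix a node $\eta$ of \eqref{eq:poles}, and write $B=\eta+iH$, $X=B^{-1}$ and $\kappa=41N\beta\Delta/\eps$. Since $\Re B=\eta$, every compression $W^*BW$ by an isometry $W$ is invertible, and
\begin{equation}\label{eq:accretive}
\|W^*BW\|\le\kappa,\qquad\|(W^*BW)^{-1}\|\le1/\eta\le\kappa .
\end{equation}

Theorem~\ref{thm:rank} concerns $X$ itself. It says nothing about the fill-in created by an elimination, so we need an algorithm that compresses only $X$. In each cube we find the sources whose field does not leave the neighboring cubes. Their fields are obtained by local solves, and only the remaining sources are passed to the next level. The result has the nonstandard form of Beylkin, Coifman and Rokhlin \cite{BCR}. Related ideas appear in strong recursive skeletonization \cite{Minden} and in super-localization \cite{HP}.

\subsection{The recursion}

The \emph{cells} of level $j$, for $j_0\le j<J$, are the dyadic cubes of side $2^j$. They form a coarser torus. We write $Q^*$ for the union of the cell $Q$ and its neighbors. A matrix with blocks indexed by cells has \emph{width} $w$ if its blocks vanish for cells more than $w$ steps apart. The tolerances are
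\[
e_j=\eps'\kappa^{-10(J-j)}\quad(0\le j\le J),\qquad\text{so that }\ln(1/e_0)\le C\Lambda^2 .
\]

At level $j$ there is an isometry $W_j$, block diagonal with respect to the cells, which is never formed. The unknown is $X_j=W_j^*XW_j$. We store $B_j=W_j^*BW_j$ and two more matrices $F_j$ and $F_j'$. All three have width one, and
\begin{equation}\label{eq:inv}
\|B_jX_j-F_j\|\le e_j,\qquad\|B_j^*X_j^*-F_j'\|\le e_j .
\end{equation}
We start from $W_{j_0}=F_{j_0}=F'_{j_0}=1$. Each level consists of three steps.

\emph{1. Local solves.} For each cell $Q$, define a block column of $Y$ by
\[
Y1_Q=\bigl((B_j)_{Q^*Q^*}\bigr)^{-1}F_j1_Q,
\]
extended by zero outside $Q^*$. Let $R=F_j-B_jY$ be the residual. Define $Y'$ and $R'$ in the same way from $B_j^*$ and $F_j'$. The residuals have width two.

\emph{2. Compression.} Apply Lemma~\ref{lem:select} of Appendix~\ref{app:select}, with $\tau=\kappa^4e_j$, to the matrix $A_Q=\bigl[\,1_QR^*\;\;1_QR'^*\,\bigr]$. Blocks more than two steps from $Q$ are zero and are omitted. This gives an isometry $U_Q$. Put $U=\bigoplus_QU_Q$, $P=UU^*$ and $\Pi=1-P$.

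\emph{3. Coarsening.} Let $Z=Y\Pi+\Pi Y'^*P$, which has width one. Set
\[
B_{j+1}=U^*B_jU,\qquad F_{j+1}=U^*(F_j-B_jZ)U,\qquad F'_{j+1}=U^*(F'_j-B_j^*Z^*)U .
\]
This corresponds to $W_{j+1}=W_jU$. The new matrices have width at most two, and hence width one after the cells are merged into their parents.

At level $J-1$ all cells are neighbors. The residuals then vanish, $U$ has no columns, and the recursion stops. We return through the levels, approximating the blocks of $X_j$ for equal or neighboring cells $Q,Q'$ by
\begin{equation}\label{eq:back}
\widehat{(X_j)}_{QQ'}=Z_{QQ'}+U_Q\,\widehat{(X_{j+1})}_{QQ'}\,U_{Q'}^* .
\end{equation}
The block on the right is available, since the parents of $Q$ and $Q'$ are equal or neighbors. At level $j_0$ this gives all entries of $X$ with $|x-y|\le r$.

\subsection{Error analysis}

Assume \eqref{eq:inv} at level $j$, and put $E=B_jX_j-F_j$. There are at most $N$ cells, and each $A_Q$ has at most $2N$ columns. Lemma~\ref{lem:select} therefore gives $\|R\Pi\|,\|R'\Pi\|\le2N^2\tau\le\kappa^6e_j$. Since $X_j-Y=B_j^{-1}(R+E)$, we get $\|(X_j-Y)\Pi\|\le2\kappa^7e_j$. The same bound holds for $(X_j^*-Y')\Pi$. Consequently
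\begin{equation}\label{eq:split}
\|X_j-PX_jP-Z\|=\|(X_j-Y)\Pi+\Pi(X_j-Y'^*)P\|\le\kappa^8e_j .
\end{equation}
Now $B_{j+1}X_{j+1}=U^*B_j(PX_jP)U$. By \eqref{eq:split}, this differs from $F_{j+1}$ by at most $e_j+\kappa^9e_j\le e_{j+1}$. The same argument applies to $F'_{j+1}$, so \eqref{eq:inv} holds at every level.

Since $PX_jP=UX_{j+1}U^*$, Eq.~\eqref{eq:split} also shows that each use of \eqref{eq:back} adds at most $\kappa^8e_j$ to the error of a block. The final error is at most $\sum_{j<J}\kappa^8e_j\le\eps'$. No assumption on transport has been used.

\subsection{Operation count}

Let $Q^\dagger$ be the complement of $Q^*$, and define
\[
k_Q=\rk(X_{Q^\dagger Q},e_0)+\rk(X_{QQ^\dagger},e_0),\qquad k_j=\max_{Q\text{ of level }j}k_Q .
\]
These are ranks of blocks of the original Green's function. We first show that they control the cost.

The map $\mathcal R=1-B_j1_{Q^*}\bigl((B_j)_{Q^*Q^*}\bigr)^{-1}1_{Q^*}$ has norm at most $2\kappa^2$ and satisfies $\mathcal RB_j1_{Q^*}=0$. Hence
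\[
R1_Q=\mathcal RF_j1_Q=\mathcal R\bigl(B_j\,1_{Q^\dagger}X_j1_Q-E1_Q\bigr).
\]
Because $W_j$ is block diagonal, $1_{Q^\dagger}X_j1_Q$ is a compression of $X_{Q^\dagger Q}$. It follows that $\rk(R1_Q,4\kappa^3e_j)\le\rk(X_{Q^\dagger Q},e_0)$. Together with the corresponding bound for $R'$, this gives $\rk(A_Q,\tau)\le k_Q$. Also $\|A_Q\|\le4\kappa^2(\kappa^2+1)$.

By Lemma~\ref{lem:select}, $U_Q$ has at most $C\Lambda^2(1+k_Q)$ columns. So the blocks at level $j+1$ have size at most $C\Lambda^2(1+k_j)$. Each cell requires a bounded number of dense operations on such blocks, and the cost of one node is at most
\begin{equation}\label{eq:cost}
C\Lambda^{6}\sum_{j=j_0}^{J-1}\frac N{2^{jd}}\,(1+k_j)^\alpha .
\end{equation}

We can now prove the main result. The hypothesis controls only a mean, while \eqref{eq:cost} involves the largest rank at each level. We bridge this difference by surrounding each cell with many independent shells, one poorly conducting shell being enough.

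\begin{theorem}\label{thm:main}
Let $d\le3$, and let $H$ satisfy \eqref{eq:range}.

(a) Whenever $\|H\|\le\Delta$, the algorithm returns every entry $\rho_{xy}$ with $|x-y|\le r$ to within $\eps$.

(b) Suppose that the hoppings are deterministic and the diagonal entries are independent, possibly deterministic. Suppose that $H$ is ohmic with constant $\sigma$, and that $\|H\|\le\Delta$ with probability at least $1-1/N$. Then, with probability at least $1-2/N$, the output is accurate and the number of operations is at most
\[
C\sigma^3N\Lambda^C\quad\text{if }\alpha=\log_27,\qquad\qquad
C_\delta\,\sigma^3N^{1+\delta}\Lambda^{C_\delta}\quad\text{if }\alpha=3 .
\]
Here $\delta>0$ is any fixed number. The algorithm does not need to know $\sigma$ or $\delta$.
\end{theorem}

\begin{proof}
Part (a) follows from \eqref{eq:poles} and the error analysis.

For (b), fix an integer $s\ge8$, on which constants may now depend, and let $\delta=8/s$. Put
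\[
t=\ln(3\kappa^{11}/e_0)\le C\Lambda^2,\qquad m=\lceil\log_2(4N^2n_0p)\rceil\le C\Lambda .
\]
Consider a node $\eta$ and a cell $Q$ of side $b$. We may assume $4b\le L$, since otherwise $k_Q=0$. Let $\ell=\lfloor b/m\rfloor$. If $\ell<C_02^st$, then $k_Q\le2b^d\le C\Lambda^9$. Otherwise define $m$ cutoffs of width $\ell$, all supported in $Q^*$, by
\[
\phi^{(i)}_x=\min\bigl\{1,\max\{0,\,i-\dist(x,Q)/\ell\}\bigr\},\qquad1\le i\le m .
\]
For the $i$-th cutoff, let $I$ and $O$ be as in Theorem~\ref{thm:rank}, and let $S$ be the shell between them. We have $Q\subset I$, $Q^\dagger\subset O$ and $B_{IO}=0$. The $m$ shells are disjoint.

Eliminating $X_{SO}$ from the equations $(BX)_{IO}=0$ and $(BX)_{SO}=0$ gives
\[
\widetilde B\,X_{IO}=T_i\,X_{OO},\qquad
\widetilde B=B_{II}-B_{IS}B_{SS}^{-1}B_{SI},\qquad T_i=B_{IS}B_{SS}^{-1}B_{SO}.
\]
The matrix $T_i$ depends only on the on-site energies in the $i$-th shell. Hence the numbers $\nu_i=\rk(T_i,e_0\kappa^{-2})$ are independent.

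Suppose that $\|H\|\le\Delta$. Both $\widetilde B$ and $(X_{OO})^{-1}$ are Schur complements in principal submatrices of $B$. By \eqref{eq:accretive}, their norms are at most $\kappa+\kappa^3\le\kappa^4$, and their inverses have norm at most $\kappa$. Therefore
\[
\rk(X_{QQ^\dagger},e_0)\le\rk(X_{IO},e_0)\le\nu_i\le\rk(X_{IO},e_0\kappa^{-10})\le\rk(1_IK_\eta1_O,3e^{-t}).
\]
By Theorem~\ref{thm:rank}, the last term is at most $C\Lambda^Cb^\delta g$. By \eqref{eq:ohm},
\[
\EE g\le(s+2)\,\sigma\,(3b)^d/\ell^2\le C\sigma\Lambda^2b^{d-2}.
\]
Markov's inequality bounds the probability of $g>4\EE g$ by $1/4$. The probability of $\|H\|>\Delta$ is also at most $1/4$. Thus
\begin{equation}\label{eq:half}
\Pr\bigl(\nu_i>C\sigma\Lambda^Cb^{d-2+\delta}\bigr)\le\tfrac12 ,
\end{equation}
and all $m$ shells exceed this bound with probability at most $2^{-m}$.

Replacing $H$ by $-H$ changes $X$ to $X^*$ and preserves \eqref{eq:ohm}, so the same argument applies to $X_{Q^\dagger Q}$. There are $n_0p$ nodes, at most $2N$ cells, and two blocks per cell. By the union bound, with probability at least $1-2/N$ we have $\|H\|\le\Delta$ and, for all nodes and levels,
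\[
1+k_j\le C\sigma\Lambda^C\max(1,b^{d-2+\delta})\le C\sigma\Lambda^C\,b^{(1+\delta)d/3},\qquad b=2^j .
\]
The last step uses $d\le3$. Each term of \eqref{eq:cost} is then at most
\[
C\sigma^3N\Lambda^C\,b^{\,d(\alpha(1+\delta)/3-1)} .
\]
For $\alpha=\log_27$, take $s=120$. Then $\alpha(1+\delta)<3$, and the last factor is at most one. For $\alpha=3$ it is at most $N^\delta$, and $s$ may be taken as large as we wish. Summing over the levels and nodes completes the proof.
\end{proof}

The computed entries give the band energy $\tr(\rho H)$ to within $CN\Delta\eps$. A small \emph{absolute} error in the energy of the whole sample is therefore obtained at the same order of cost.

\section{Examples}\label{sec:ex}

\subsection{Periodic tight-binding models}

Transport in a perfect metallic crystal is ballistic, and \eqref{eq:ohm} should not be expected to hold with $\sigma$ independent of $L$. The algorithm is still correct in that case. For every $H$ satisfying \eqref{eq:range}, the identity
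\[
X_{Q^*Q^\dagger}=-(B_{Q^*Q^*})^{-1}B_{Q^*Q^\dagger}X_{Q^\dagger Q^\dagger}
\]
and its counterpart for $X^*$ give $k_Q\le Cb^{d-1}$. By \eqref{eq:cost}, the cost never exceeds $C\Lambda^C(N+N^{\alpha(d-1)/d})$. Up to logarithms, this is the cost of selected inversion.

\subsection{Real Hamiltonians with weak Cauchy disorder}

Let $H_0$ be any real symmetric matrix satisfying \eqref{eq:range}, with the chemical potential absorbed. It may describe a crystal, an alloy or an interface. Let
\begin{equation}\label{eq:lloyd}
H=H_0+\gamma\diag(\xi_x),\qquad0<\gamma\le1,
\end{equation}
where the $\xi_x$ are independent with density $1/(\pi(1+\xi^2))$. For nearest neighbor hopping on the cubic lattice this is Lloyd's model \cite{Lloyd}. It has no spectral gap, and numerical work finds a metallic phase at weak disorder \cite{SO}. The next theorem holds in either phase. It is a smoothed complexity bound in the sense of Spielman and Teng \cite{ST}.

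\begin{theorem}\label{thm:cauchy}
Let $d\le3$, let $H$ be given by \eqref{eq:lloyd}, and set $\Delta=\|H_0\|+N^2$. With probability at least $1-2/N$, the algorithm with Strassen's multiplication computes all $\rho_{xy}$ with $|x-y|\le r$ to within $\eps$ in at most
\[
C\gamma^{-6}N\ln^C(N\beta\Delta/\eps)
\]
operations. With probability at least $1-3/N$, the same entries of the zero temperature Fermi operator are obtained to within $2\eps$ in $C\gamma^{-6}N\ln^C(N\Delta/(\gamma\eps))$ operations.
\end{theorem}

\begin{proof}
Since $\Pr(|\xi_x|>N^2)\le N^{-2}$, we have $\|H\|\le\Delta$ with probability at least $1-1/N$.

Given the other variables, $(K_\eta)_{xx}=\eta/(i\gamma\xi_x+\zeta)$ with $\Re\zeta>0$. Its mean over $\xi_x$ is $\eta/(\gamma+\zeta)$. So $\EE\Re(K_\eta)_{xx}\le\eta/\gamma$ for every $\eta>0$.

Let $K^0=(\eta+\gamma)(\eta+\gamma+iH_0)^{-1}$. Then $[K^0,\phi]=-i(\eta+\gamma)^{-1}K^0[H_0,\phi]K^0$. By Lemma~\ref{lem:drude} of Appendix~\ref{app:drude},
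\[
\EE\|[K_\eta,\phi]\|_2^2\le\|[K^0,\phi]\|_2^2\le\gamma^{-2}\|[H_0,\phi]\|_2^2\le C\gamma^{-2}|\supp\phi|/\ell^2 .
\]
Thus $H$ is ohmic with $\sigma=C\gamma^{-2}$, and Theorem~\ref{thm:main} gives the first claim.

For the second claim, let $a=\gamma/(2N^2)$. An eigenvalue in $[-a,a]$ forces $\tr\Re K_a\ge1/2$, which has probability at most $2Na/\gamma=1/N$. If there is no such eigenvalue, $\rho$ is within $2e^{-\beta a}$ of its zero temperature limit. Now apply the first claim with $\beta=a^{-1}\lceil\log_2(2/\eps)\rceil$.
\end{proof}

The output is the density of the given sample, including its mesoscopic fluctuations. Averaging over the disorder enters only in the analysis of the cost.

\subsection{Three dimensional Anderson model with bounded disorder}

Finally, consider nearest neighbor hopping with independent, identically distributed on-site energies whose density is bounded and compactly supported. This includes the uniform disorder used in \cite{LLCE}. Here our result is conditional. Assume that the model on the infinite lattice has finite Kubo conductivity at the chemical potential:
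\begin{equation}\label{eq:infinite}
\sup_{0<\eta\le1}\ \eta^2\sum_{x\in\ZZ^3}|x|^2\,\EE\bigl|(H_{\ZZ^3}-i\eta)^{-1}_{0x}\bigr|^2<\infty .
\end{equation}
Then Theorem~\ref{thm:main}(b) holds on the torus with $\sigma$ and $\Delta$ independent of $L$.

Indeed, on $\ZZ^3$ the first inequality of \eqref{eq:ohm} is Wegner's estimate \cite{Wegner81}, and the second follows from \eqref{eq:kubo}. The derivation of \eqref{eq:half} is therefore valid on $\ZZ^3$. The nonzero entries of $T_i$ involve only sites of $Q^*$, a cube of side $3b<L$. So $\nu_i$ has the same law on the torus as on $\ZZ^3$. The hypothesis \eqref{eq:ohm} was used only to obtain \eqref{eq:half}, and the claim follows.

Condition \eqref{eq:infinite} is expected to hold at every positive disorder, but we do not prove it. Quantum diffusion is known for band matrices of growing band width \cite{DYYY}, and has recently been reported for the weakly disordered Anderson model in a restricted energy range \cite{diffusion}. We do not use these results.

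\section{Conclusion}\label{sec:concl}

For tight-binding systems in at most three dimensions that satisfy the hypotheses of Theorem~\ref{thm:main}, the density can be computed at a cost nearly linear in $N$ and polylogarithmic in the inverse temperature and the inverse accuracy. This is, up to logarithms, the scaling sought in \cite{LLCE}. It holds unconditionally for real Hamiltonians with on-site Cauchy disorder.

The results are asymptotic. The exponent of the logarithm given by our proof is in the hundreds, and we have not tried to reduce it. The actual cost is set by the actual ranks through \eqref{eq:cost}, and we have not measured these numerically. We have not analyzed rounding errors or the self-consistent iteration. The constants refer to a fixed lattice and are not claimed to be uniform in a continuum limit.

\appendix

\section{Column selection at the cost of a matrix product}\label{app:select}

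The determinant argument below is familiar from online row sampling \cite{CMP}.

\begin{lemma}\label{lem:select}
Let $A$ be an $m\times n$ matrix and let $\tau>0$. In $C(m+n)^\alpha$ operations one can find an isometry $U$, with range inside that of $A$, such that $\|(1-UU^*)A\|\le n\tau$ and $U$ has at most $2+\rk(A,\tau)\log_2(1+\|A\|^2/\tau^2)$ columns.
\end{lemma}

\begin{proof}
Given a positive semidefinite matrix and a threshold $c\ge0$, scan the indices in order. Keep an index if its pivot exceeds $c$, where the pivot is the Schur complement with respect to the indices kept so far. The scan can be done recursively: treat the first half, form the Schur complement of the kept block on the second half, and treat the result. This costs $Cn^\alpha$ operations.

Let $\theta=n\tau^2$, and scan $1+A^*A/\theta$ with $c=2$. If $A_S$ consists of the columns kept before the column $a$, the pivot of $a$ is
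\[
1+a^*(\theta+A_SA_S^*)^{-1}a .
\]
So a rejected column lies within $\sqrt\theta$ of the span of the kept columns. Projecting $A$ onto the final span leaves an error of at most $\sqrt{n\theta}=n\tau$.

For the final set $S$, the product of the kept pivots gives
\[
2^{|S|}\le\det(1+A_SA_S^*/\theta)\le\det(1+AA^*/\theta)\le(1+\|A\|^2/\tau^2)^{\rk(A,\tau)}(1+1/n)^n ,
\]
which bounds $|S|$ as required. A second scan, of $A_S^*A_S$ with $c=0$, selects a basis of the span. We orthonormalize it using the Cholesky factor of its Gram matrix.
\end{proof}

\section{Conductance bound for Cauchy disorder}\label{app:drude}

Lloyd \cite{Lloyd} observed that averaging one Green's function over Cauchy disorder replaces $\eta$ by $\eta+\gamma$. We need the same replacement, as an inequality, for the Kubo form. The proof uses the description of the conductivity as a stiffness against rotations that mix retarded and advanced Green's functions, which comes from the sigma model \cite{sigma}.

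\begin{lemma}\label{lem:drude}
Let $H$ be given by \eqref{eq:lloyd}, with $H_0$ real symmetric. For $\eta>0$ and every cutoff $\phi$,
\[
\EE\|[K_\eta,\phi]\|_2^2\le\|[K^0,\phi]\|_2^2,\qquad K^0=(\eta+\gamma)(\eta+\gamma+iH_0)^{-1}.
\]
\end{lemma}

\begin{proof}
Represent the quaternions by complex $2\times2$ matrices, with
\[
\mathbf i=\begin{pmatrix}i&0\\0&-i\end{pmatrix},\qquad
\mathbf j=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\det q=|q|^2 .
\]
Let $\mathbf n_x=\mathbf i\cos(\theta\phi_x)+\mathbf j\sin(\theta\phi_x)$, and define
\[
\Phi(H,\eta,\theta)=\ln\det\mathcal M,\qquad\mathcal M=H\otimes1_2+\eta\diag(\mathbf n_x).
\]
Since $H$ is real, every $2\times2$ block of $\mathcal M$ is a quaternion. We will replace $\gamma\xi_x$ by $\gamma\mathbf n_x$, one site at a time.

Take $|\theta|\le\eta/(2\eta+2\gamma)$. At $\theta=0$, each intermediate matrix and each of its restrictions to a set of sites has an inverse of norm at most $1/\eta$. Turning on $\theta$ changes the matrix by at most $\eta/2$, so the inverses have norm at most $2/\eta$. The determinants are products of squared moduli of quaternion pivots, and hence positive. Their logarithms are integrable, because $\EE\ln(1+|\xi_x|)<\infty$.

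Fix all variables except $\xi_x$. By Schur's formula, the determinant is a factor independent of $\xi_x$ times $|\gamma\xi_x+q|^2$. Here $q=a+\mathbf b$ is a quaternion independent of $\xi_x$, with real part $a$ and imaginary part $\mathbf b$. The Poisson formula in the upper half plane and the triangle inequality give
\[
\EE\ln\bigl((\gamma\xi_x+a)^2+|\mathbf b|^2\bigr)=\ln\bigl(a^2+(|\mathbf b|+\gamma)^2\bigr)\ge\ln|q+\gamma\mathbf n_x|^2 .
\]
At $\theta=0$ we have $q=\diag(z,\bar z)$, where $z$ is a Schur complement of a matrix with positive definite imaginary part. Then $\mathbf b$ is a positive multiple of $\mathbf i=\mathbf n_x$, and equality holds. After all sites have been treated, we obtain
\begin{equation}\label{eq:jensen}
\EE\,\Phi(H,\eta,\theta)\ge\Phi(H_0,\eta+\gamma,\theta),\qquad\text{with equality at }\theta=0 .
\end{equation}

The $\theta$-derivatives of $\Phi$ are bounded uniformly in $H$, so we may differentiate under the expectation. At $\theta=0$, with $G=(H+i\eta)^{-1}$, we have
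\[
\mathcal M^{-1}=\diag(G,G^*),\qquad\mathcal M'=\eta\,\phi\otimes\mathbf j,\qquad\mathcal M''=-\eta\,\phi^2\otimes\mathbf i .
\]
Using $i(G-G^*)=2\eta GG^*$ and $K_\eta=-i\eta G^*$, we find
\[
\Phi''=\tr(\mathcal M^{-1}\mathcal M'')-\tr\bigl((\mathcal M^{-1}\mathcal M')^2\bigr)
=-2\eta^2\tr(\phi^2GG^*)+2\eta^2\tr(G\phi G^*\phi)=-\|[K_\eta,\phi]\|_2^2 .
\]
The same computation applies to $H_0$ and $\eta+\gamma$. The difference of the two sides of \eqref{eq:jensen} has a minimum at $\theta=0$, so its second derivative there is nonnegative. This is the claimed inequality.
\end{proof}

\end{document}
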